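# The Price of Reliability in Constrained LQG: Cost Exponents from Unstable Poles and Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite horizon linear-quadratic-Gaussian (LQG) problem with half-space chance constraints over all causal output feedback policies, for stabilizable and detectable systems with a steady-state Kalman filter. If the constraints act only on the input and describe a bounded polytope, the problem is feasible for all positive violation probabilities. In two cases, we determine the optimal cost up to polynomial factors as these probabilities decrease proportionally. For a box, provided each actuator alone can stabilize the system, the cost is $M^{2/\rho}$, where $M$ is the product of the moduli of the unstable poles and $\rho$ is the sum of the violation probabilities. This covers every single-input system. For $m\ge2$ inputs, constraint normals in general position, and almost every system, only every $m$-th unstable pole enters $M$, and $\rho$ is the value of a linear program. For symmetric state bounds with a full-rank decoupling matrix, the Kalman prediction error determines the limit of attainable reliability. Under excitation and stabilizability conditions, the cost of approaching this limit follows the first law, with zeros in place of poles. Whenever these costs grow exponentially, affine policies and stochastic model predictive control with a linear tube eventually become infeasible.

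## I. Introduction

An exponentially unstable system with Gaussian disturbances cannot be stabilized by bounded inputs [4]. Stochastic model predictive control (SMPC) therefore usually imposes input bounds only in probability, as it does for state bounds [2], [3]. Muntwiler, Wabersich, Miklos, and Zeilinger [1] formulate the underlying output feedback problem as an LQG problem with half-space chance constraints. They approximate its solution by a Kalman filter and an indirect feedback SMPC, and prove that a suitable design is optimal when the unconstrained LQG controller already satisfies the constraints.

This paper addresses the opposite regime, in which the constraints are demanding. Which probability levels can any controller reach, and at what cost? The answer cannot be obtained from a Gaussian constraint tightening, because the problem remains feasible after all such tightenings have failed.

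*Related Work:* Optimal linear controllers under chance constraints are designed in [5], and finite horizon output feedback is treated in [6]. Recent optimality results concern constraints on the first two moments [7] and the averaged performance of indirect feedback SMPC [8]. General policies, including mixtures, are computed by dynamic programming for finite horizon joint constraints in [9]. To our knowledge, the growth of the optimal cost over all policies has not been determined for the constraints considered here.

The product of the unstable poles governs stabilization under limits on the data rate [10] or the signal-to-noise ratio [11]. Closest in spirit is [12], which trades the frequency of costly symbols against the size of a finite alphabet. Such counting arguments do not apply directly here. The inputs that respect the constraints form a continuum, they may be used at every step, and the violating inputs have unlimited precision. For several inputs, the answer also differs from the data-rate expression. Finally, unstable zeros are a classical obstruction in linear minimum variance control [13].

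*Contribution:* Let $a_1\ge a_2\ge\dots>0$ be the logarithms of the moduli of the unstable poles, and let the violation probabilities $\varepsilon_j$ of the input constraints be fixed multiples of $\varepsilon\to0$. For a box, if each actuator alone can stabilize the system, we prove that the optimal cost satisfies
$$\log J^*=\frac{2(a_1+a_2+a_3+\cdots)}{\sum_j\varepsilon_j}+O(\log(1/\varepsilon)).$$
For $m\ge2$ inputs, a bounded polytope with normals in general position, and almost every system, we prove
$$\log J^*=\frac{2(a_1+a_{m+1}+a_{2m+1}+\cdots)}{\rho}+O(\log(1/\varepsilon)),$$
where $\rho$ is a fractional packing number of the polytope (Theorem 1).

The main step is Lemma 2. It shows that the violations committed by an arbitrary controller would, with high probability, suffice to cancel a disturbance in any direction at any time, up to a polynomial factor. The matching upper bounds are attained by controllers that act periodically with a random phase. Section IV treats symmetric state bounds, under the conditions stated there (Theorem 2). Section V compares the results with tube-based SMPC, and Section VI gives examples.

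## II. Problem Formulation

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+w_x(k),\qquad y(k)=Cx(k)+w_y(k),\tag{1}$$
with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. The variables $w_x(k)\sim\mathcal N(0,\Sigma^{w_x})$, $w_y(k)\sim\mathcal N(0,\Sigma^{w_y})$, and $x(0)\sim\mathcal N(\mu^{x_0},\Sigma^{x_0})$ are independent and have positive definite covariances.

**Assumption 1 (System and Filter).** The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable. The covariance $\Sigma^{x_0}$ equals the steady-state prediction error covariance $\hat P$ of the Kalman filter.

Assumption 1 holds throughout. A policy chooses $u(k)$ measurably with respect to $\mathcal F_k$, which is generated by $y(0),\dots,y(k)$ and an independent random seed. The policies that we construct do not need the seed. For $Q,R\succ0$, the cost of a policy is
$$J=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E\big(\|x(k)\|_Q^2+\|u(k)\|_R^2\big).$$
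Note that $J\ge\operatorname{tr}(Q\Sigma^{w_x})>0$. In Section III, the constraints are
$$\Pr(h_j^\top u(k)\le1)\ge1-\varepsilon_j,\qquad j=1,\dots,n_c,\quad k\ge0,\tag{2}$$
where $\mathcal U=\{u: h_j^\top u\le1\ \forall j\}$ is bounded. We write $J^*$ for the infimum of $J$ subject to the constraints, and call the problem feasible if $J^*<\infty$. Asymptotic statements refer to $\varepsilon_j=\alpha_j\varepsilon$ with fixed $\alpha_j>0$ and $\varepsilon\to0$.

Eigenvalues with $|\lambda|>1$ are called unstable. Let $a_1\ge a_2\ge\cdots$ be the values $\log|\lambda|$ for the unstable eigenvalues of $A$, with multiplicity. Define
$$H_1(A)=a_1+a_2+a_3+\cdots,\qquad H_m(A)=a_1+a_{m+1}+a_{2m+1}+\cdots.$$

Let $\mathcal S$ be the family of index sets $S\subseteq\{1,\dots,n_c\}$ whose removal makes $\mathcal U$ unbounded. Equivalently, some $v\neq0$ satisfies $h_j^\top v\le0$ for all $j\notin S$. Define
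$$\rho=\max\Big\{\sum_{S\in\mathcal S}\pi_S:\ \pi_S\ge0,\ \sum_{S\ni j}\pi_S\le\varepsilon_j\ \ \forall j\Big\}.\tag{3}$$
Then $\min_j\varepsilon_j\le\rho\le\sum_j\varepsilon_j$. For a box, by which we mean one upper and one lower bound on each component of $u$, we have $\rho=\sum_j\varepsilon_j$.

The letters $c$ and $\kappa$ denote small and large positive constants that may change between occurrences. They may depend on the fixed problem data, but not on $\varepsilon$, the policy, or the window lengths and periods introduced below. The standard unit vectors are $e_i$, and $\Phi$ is the standard normal distribution function.

## III. Input Constraints and Unstable Poles

We first isolate the relevant modes of the state estimate (Section III-A) and derive a condition that holds for every policy (Section III-B). We then analyze sparse input sequences (Section III-C) and use them to construct controllers (Section III-D). The bounds are combined in Section III-E.

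### A. State Estimator and Unstable Modes

Let $L=\hat PC^\top(C\hat PC^\top+\Sigma^{w_y})^{-1}$ and $\Sigma=(I-LC)\hat P$, so that $\hat P=A\Sigma A^\top+\Sigma^{w_x}$. For every policy, the Kalman estimate satisfies
$$\hat x(k+1)=A\hat x(k)+Bu(k)+L\nu(k+1).\tag{4}$$
The innovations $\nu(k+1)$ are i.i.d. nondegenerate centered Gaussian vectors, independent of $\mathcal F_k$. The error $x(k)-\hat x(k)\sim\mathcal N(0,\Sigma)$ is also independent of $\mathcal F_k$ [17].

Applying a real spectral projection of $A$ to (4) gives a subsystem
$$\zeta(k+1)=F\zeta(k)+Gu(k)+\omega(k+1),\qquad\zeta(k)\in\mathbb R^d.\tag{5}$$
For lower bounds we retain the eigenvalues with $|\lambda|>1$. For upper bounds we retain those with $|\lambda|\ge1$. In both cases, $(F,G)$ is controllable and $\log|\det F|=H_1(A)$. We assume $d\ge1$, since otherwise the respective bound is trivial.

The noise excites every mode of (5). Indeed, if $f^*A=\lambda f^*$ with $f\ne0$, $|\lambda|\ge1$, and $f^*L=0$, then
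$$f^*\Sigma f=f^*\hat Pf=|\lambda|^2f^*\Sigma f+f^*\Sigma^{w_x}f,$$
which is impossible. Hence $(F,\operatorname{Cov}\omega)$ is controllable.

### B. Necessary Size of Constraint Violations

In this subsection, all eigenvalues of $F$ are unstable. Let $v(k)$ be any adapted sequence with $|v(k)|\le\kappa$, and define
$$\xi_t=\zeta(t)+\sum_{k\ge t}F^{t-k-1}\big(Gv(k)+\omega(k+1)\big).\tag{6}$$
Bounded feedback cannot keep this vector close to a given hyperplane.

**Lemma 1 (Anti-concentration).** For all $t\ge0$, all unit vectors $f\in\mathbb R^d$, and all $\delta\in(0,1)$,
$$\Pr(|f^\top\xi_t|\le\delta)\le\kappa\delta^{c}.$$

*Proof.* Shift time so that $t=0$. Fix $l\ge d$ with $\|F^{-l}\|\le1/4$. Let $z$ solve (5) with input $v$ and $z(0)=\zeta(0)$. Put $f_i=(F^{-il})^\top f$ and $X_i=f_i^\top z(il)/|f_i|$. Then
$$X_{i+1}=\frac{|f_i|}{|f_{i+1}|}(X_i+\beta_i+\gamma_i),\qquad\frac{|f_i|}{|f_{i+1}|}\ge4.$$
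The input term satisfies $|\beta_i|\le\kappa$. The noise term $\gamma_i$ is centered Gaussian and independent of $\mathcal F_{il}$. Its variance lies in $[c,\kappa]$, because $(F,\operatorname{Cov}\omega)$ is controllable.

Let $V(X)=\min(1,b/|X|)$, where the constant $b\ge2$ is large enough that $|\beta_i|\le b/4$ and $\mathbb E|\gamma_i|\le b/16$. We distinguish two cases.

- If $|X_i|\ge b$, then $|X_{i+1}|\ge2|X_i|$ unless $|\gamma_i|>|X_i|/4$. The latter has conditional probability at most $V(X_i)/4$. Thus the conditional mean of $V(X_{i+1})$ is at most $\frac34V(X_i)$.
- If $|X_i|<b$, then $V(X_i)=1$. With conditional probability at least $c$ we have $|\gamma_i|\ge3b$, and then $V(X_{i+1})\le1/4$.

Consequently, $\mathbb EV(X_i)\le\theta^i$ for a constant $\theta\in(0,1)$, and
$$\Pr(|X_i|\le b\theta^{-i/2})\le\theta^{i/2}.$$

By (6), $f^\top\xi_0=|f_i|(X_i+Y_i)$ with $\mathbb E|Y_i|\le\kappa$. Choose the largest $i$ with $\|F^l\|^{-i}\ge\delta$. Then $|f_i|\ge\delta$, so $|f^\top\xi_0|\le\delta$ implies $|X_i|\le1+|Y_i|$. Markov's inequality for $|Y_i|$ bounds the probability of this event by $\kappa\theta^{i/2}\le\kappa\delta^c$. ∎

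Now split the input of an arbitrary policy as $u=v+\tilde u$, with $v$ adapted and bounded. The part $\tilde u$ will represent the violations. Consider any window of $N+1$ consecutive times, relabeled $0,\dots,N$, with $N\ge2$. Define
$$Z^2=1+|\xi_N|^2+\sum_{k=0}^{N-1}|\tilde u(k)|^2$$
and the random Gramians
$$\Gamma(N)=Z^2I,\qquad\Gamma(t)=F^{-1}\Big(\Gamma(t+1)+\sum_{i=1}^m\tilde u_i(t)^2\,Ge_ie_i^\top G^\top\Big)F^{-\top}.\tag{7}$$

**Lemma 2 (Realized Violations Control All Directions).** On an event $\mathcal E$ of probability at least $1-1/N$,
$$\Gamma(t)\succeq N^{-\kappa}I,\qquad t=0,\dots,N,\tag{8}$$
and
$$2N\log|\det F|\le d\log(N^\kappa Z^2)+\sum_{k=0}^{N-1}\sum_{i=1}^m\log\big(1+N^\kappa\tilde u_i(k)^2\big).\tag{9}$$

The proof uses a basis of maximal volume, also known as a barycentric spanner [15]. The simultaneous avoidance of many hyperplanes is analogous to the hyperplane games of Diophantine approximation [14].

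*Proof.* For each $t$, consider the deterministic vectors
$$F^{t-k-1}Ge_i\quad(t\le k<N,\ i\le m),\qquad F^{t-N}e_i\quad(i\le d).\tag{10}$$
There are at most $N'=mN+d$ of them, so their subsets span at most $(N')^{d-1}$ hyperplanes. For $d=1$, the only hyperplane is $\{0\}$. Let $\mathcal E$ be the event that, for every $t\le N$, the vector $\xi_t$ has distance at least $\delta$ from all of these hyperplanes. By Lemma 1 and a union bound, $\Pr(\mathcal E)\ge1-1/N$ for some $\delta=N^{-\kappa}$.

Multiply the vectors in (10) by $\tilde u_i(k)$ and $Z$, respectively, and call the results columns. They span $\mathbb R^d$, and the sum of their outer products is $\Gamma(t)$. From (5) and (6),
$$\xi_t=F^{t-N}\xi_N-\sum_{k=t}^{N-1}F^{t-k-1}G\tilde u(k).$$
Thus $\xi_t$ is a combination of the columns with coefficients in $[-1,1]$.

Select columns $W=[w_1,\dots,w_d]$ that maximize $|\det W|$. By Cramer's rule, every column is a combination of $w_1,\dots,w_d$ with coefficients in $[-1,1]$. Hence $\xi_t=\sum_i\beta_iw_i$ with $|\beta_i|\le N'$.

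The span of $\{w_j:j\ne i\}$ is one of the deterministic hyperplanes. On $\mathcal E$, the distance of $w_i$ from this span is therefore at least $\delta/N'$. So each row of $W^{-1}$ has norm at most $N'/\delta$, and
$$\Gamma(t)\succeq WW^\top\succeq\frac{\delta^2}{d(N')^2}I.$$
This proves (8). By (7), (8), and the determinant formula for rank-one updates,
$$\det\Gamma(t)\le|\det F|^{-2}\det\Gamma(t+1)\prod_{i=1}^m\big(1+N^\kappa\tilde u_i(t)^2\big).$$
Multiplying over $t<N$ and using (8) at $t=0$ gives (9). ∎

Suppose the policy has finite cost $J$. Among consecutive disjoint windows, one has expected total stage cost at most $2(N+1)J$. Since $\mathbb E|\hat x|^2\le\mathbb E|x|^2$, this window satisfies
$$\mathbb EZ^2\le\kappa NJ.\tag{11}$$
We always work on such a window.

**Lemma 3 (Averaging).** Let $H>0$ be fixed, let $\varrho>0$ be small, and put $N=\lceil\varrho^{-2}\rceil$. Suppose that on $\mathcal E$,
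$$2HN\le K\log(N^\kappa Z^2)+\kappa K'\log N,\tag{12}$$
where the random variables $K$ and $K'$ satisfy
$$1\le K\le\kappa N,\qquad\mathbb EK\le\varrho N+\kappa,\qquad K'\ge0,\qquad\mathbb EK'\le\kappa\varrho N.$$
Then $\log J\ge2H/\varrho-\kappa\log(1/\varrho)$.

*Proof.* The right side of (12) is always nonnegative. Take expectations, and apply Jensen's inequality under the probability measure with density $K/\mathbb EK$. Together with (11), this gives
$$2H(N-1)\le(\varrho N+\kappa)\log(N^\kappa J)+\kappa\varrho N\log N.$$
The claim follows because $(N-1)/(\varrho N+\kappa)\ge1/\varrho-\kappa$. ∎

### C. Cancellation by Sparse Inputs

We now allow eigenvalues of $F$ on the unit circle. Fix an integer $\ell\ge1$ such that $\lambda^\ell\ne1$ for every eigenvalue $\lambda\ne1$. Both $\ell=1$ and all sufficiently large primes qualify. Call a period $\tau\ge2$ *admissible* if
$$|\lambda^\tau-\lambda'^\tau|\ge c\max(|\lambda|^\tau,|\lambda'|^\tau)\quad(\lambda\ne\lambda'),\qquad|\lambda^{\ell\tau}-1|\ge c\quad(\lambda\neq1),\tag{13}$$
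for the eigenvalues $\lambda,\lambda'$ of $F$.

For small enough $c$, the admissible periods have bounded gaps. For large $\tau$, only those numbers $\theta\in\{\lambda/\lambda',\lambda^\ell\}$ that lie on the unit circle matter, and none of them equals one. It suffices that all the powers $\theta^{\tau-1}$ are close to one. The return times of a torus rotation to a neighborhood of its starting point have bounded gaps.

**Definition 1 (Cancellation Rate).** A subspace $\mathcal L\subseteq\mathbb R^m$ *cancels at rate* $H$ if the following holds. For every admissible $\tau$, every $1\le t\le\tau$, and every $\zeta\in\mathbb R^d$, there are $u_1,\dots,u_d\in\mathcal L$, linear in $\zeta$, with
$$\zeta+\sum_{i=1}^dF^{-t-(i-1)\tau}Gu_i=0,\qquad|u_i|\le\tau^\kappa e^{H\tau}|\zeta|.\tag{14}$$

**Lemma 4 (Periodic Cancellation).** If (5) is controllable with inputs in $\mathcal L$, then $\mathcal L$ cancels at rate $\log|\det F|$.

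*Proof.* Since $\|F^{t-\tau}\|\le\tau^\kappa$, it suffices to treat $t=\tau$. By controllability, $\zeta=\sum_{l<d}F^lGv_l$ for fixed linear maps $\zeta\mapsto v_l\in\mathcal L$. It therefore suffices to express each $F^l$, $0\le l<d$, as a polynomial in $T=F^{-\tau}$ of degree at most $d$, without constant term and with coefficients bounded by $\kappa|\det F|^\tau$. Complex coefficients can be replaced by their real parts.

For an eigenvalue $\lambda$ of algebraic multiplicity $d_\lambda$, let $\mu_\lambda=\lambda^{-\tau}$ and
$$p_\lambda(z)=z\prod_{\lambda'\ne\lambda}(z-\mu_{\lambda'})^{d_{\lambda'}}.$$
The coefficients of $p_\lambda$ are bounded, and $p_\lambda(T)$ vanishes on all other generalized eigenspaces. On the generalized eigenspace of $\lambda$, write $T=\mu_\lambda(I+E)$ with $E^{d_\lambda}=0$. There we have
$$F=\lambda(I+E)^{-1/\tau},\qquad T-\mu_{\lambda'}I=(\mu_\lambda-\mu_{\lambda'})\Big(I+\frac{\mu_\lambda}{\mu_\lambda-\mu_{\lambda'}}E\Big),$$
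where the binomial series terminates.

By (13), $|\mu_\lambda-\mu_{\lambda'}|\ge c\max(|\mu_\lambda|,|\mu_{\lambda'}|)$. On this eigenspace, $F^lp_\lambda(T)^{-1}$ is therefore a polynomial in $E$ of degree less than $d_\lambda$, with coefficients bounded by
$$\kappa|\mu_\lambda|^{-1}\prod_{\lambda'\ne\lambda}|\mu_{\lambda'}|^{-d_{\lambda'}}.$$
Substituting $E=T/\mu_\lambda-I$ gives a polynomial $r_\lambda(T)$ with coefficients bounded by $\kappa\prod_{\lambda'}|\mu_{\lambda'}|^{-d_{\lambda'}}=\kappa|\det F|^\tau$. The required representation is $F^l=\sum_\lambda r_\lambda(T)p_\lambda(T)$. ∎

With several simultaneous inputs, the rate is typically smaller. We determine it for arbitrary input times.

**Definition 2 (Regular Matrix).** The matrix $A$ is *regular* if it has no eigenvalue on the unit circle, its unstable eigenvalues are simple, and at most two of them share a modulus. In addition, $\det(\lambda_i^{-t_j})_{i,j}\ne0$ must hold for all choices of distinct unstable eigenvalues $\lambda_i$ and equally many distinct integers $t_j$.

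Almost every $A$ is regular. Any failure implies one of countably many nontrivial polynomial relations between the eigenvalues. Multiplying such a relation over all permutations of the eigenvalues gives a nonzero polynomial in the entries of $A$.

**Lemma 5 (Arbitrary Input Times).** Let $m\ge2$, let $A$ be regular, and put $q=\lceil d/m\rceil$. For almost every $B$ there is a constant $\kappa$ with the following property. For all $p\ge q$ and all integers $0=t_0<t_1<\dots<t_p$, the $d$-th singular value of $\mathcal C=[F^{-t_1}G,\dots,F^{-t_p}G]$ satisfies
$$\Big|\log\sigma_d(\mathcal C)+\sum_{j=0}^{q-1}a_{1+jm}(t_{j+1}-t_j)\Big|\le\kappa\log(1+t_p).\tag{15}$$
In particular, $\mathbb R^m$ cancels at rate $H_m(A)$.

*Proof.* Diagonalize $F$ over $\mathbb C$, with $|\lambda_i|=e^{a_i}$. This changes singular values by bounded factors. For a set of rows $I=\{i_1<\dots<i_s\}$, let $D(I)$ be the Euclidean norm of the vector of all $s\times s$ minors of these rows, with $D(\emptyset)=1$. Put
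$$w(I)=\sum_{l=1}^sa_{i_l}t_{\lceil l/m\rceil}.$$
We first show that
$$\log D(I)=-w(I)+O(\log(1+t_p)).\tag{16}$$

Each term of a minor uses each time $t_j$ at most $m$ times. By the rearrangement inequality, its modulus is at most $\kappa e^{-w(I)}$. There are at most $(mt_p)^d$ minors, which proves the upper bound in (16).

For the lower bound, let $P(B)$ be $e^{w(I)}$ times the minor on the first $s$ columns. This is a polynomial of degree at most $d$ in $B$, determined by $I$ and $t_1,\dots,t_q$. Evaluate it at a fixed complex $B$ for which row $i_l$ of $G$ is the unit vector with index congruent to $l$ modulo $m$. Then $|P(B)|$ is a product of terms $|V(t)|$, where
$$V(t)=\det(\mu_i^{t_j})_{i,j}\Big/\prod_i\mu_i^{t_i}$$
and the $\mu_i$ are inverses of eigenvalues. Their moduli increase strictly, because $m\ge2$ and at most two eigenvalues share a modulus.

The term of a permutation $\sigma$ in $V(t)$ is
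$$\operatorname{sgn}(\sigma)\prod_{j\ge2}\Big(\prod_{i\ge j}\frac{\mu_{\sigma(i)}}{\mu_i}\Big)^{t_j-t_{j-1}}.$$
The $j$-th base equals one if $\sigma$ preserves $\{i:i\ge j\}$, and otherwise has modulus less than one. Every sequence of time vectors has a subsequence in which each gap $t_j-t_{j-1}$ is constant or tends to infinity. Along this subsequence, $V(t)$ converges to a product of determinants of the same form, one for each group of times with constant gaps. This product is nonzero by regularity. Hence $\inf_t|V(t)|>0$.

All norms on polynomials of bounded degree are equivalent. On any fixed ball of real matrices $B$, we thus have $\sup|P|\ge c$, uniformly in the times. The inequality of Brudnyi and Ganzburg [16] implies that, on such a ball, every nonzero real polynomial $P_0$ of degree at most $d$ satisfies
$$\operatorname{vol}\{|P_0|\le\delta\sup|P_0|\}\le\kappa\delta^{1/d}.$$
Apply this to the larger of the real and imaginary parts of $P$, with $\delta=(1+t_q)^{-d(q+1)}$. The resulting volumes are summable over $I$ and $t_1,\dots,t_q$, and each $P$ vanishes only on a null set. By the Borel–Cantelli lemma, almost every $B$ satisfies $|P(B)|\ge(1+t_q)^{-\kappa}$ for all $I$ and all times. This proves (16).

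Write $[d]=\{1,\dots,d\}$. The Cauchy–Binet formula gives
$$\operatorname{tr}(\mathcal C\mathcal C^*)^{-1}=\sum_{i=1}^d\frac{D([d]\setminus\{i\})^2}{D([d])^2}.$$
Thus $-\log\sigma_d(\mathcal C)$ equals, up to the stated error, the maximum over $i$ of
$$w([d])-w([d]\setminus\{i\})=\sum_{j=0}^{q-1}\min(a_i,a_{1+jm})(t_{j+1}-t_j).$$
The maximum is attained at $i=1$, which proves (15). For (14), use the pseudoinverse of $\mathcal C$ with $p=q$ and $t_j=t+(j-1)\tau$ for $j\ge1$. ∎

### D. Controller Formulation

Like a tube controller, our controller combines a nominal trajectory with linear feedback. Both act only once every $\tau$ steps. The nominal input determines which constraints are violated at these times.

**Lemma 6 (Periodic Controller).** Let $\mathcal L$ cancel at rate $H\ge0$. Fix $v_1,\dots,v_\ell\in\mathcal L$, with $\sum_iv_i=0$ if $1$ is an eigenvalue of $A$. For every admissible $\tau$, there are a policy with $J\le\tau^\kappa e^{2H\tau}$ and a number $\Lambda>0$ with the following property. For each $k$, outside an event of probability at most $d/\tau^2$, the input $u(k)$ agrees with an $\mathcal F_k$-measurable vector whose law is the mixture of

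- the value $0$, with weight $1-1/\tau$, and
- the laws of $\Lambda(v_i+\gamma)$ for $i=1,\dots,\ell$, each with weight $1/(\ell\tau)$.

Here $\gamma\in\mathcal L$ is centered Gaussian with $\mathbb E|\gamma|^2\le\tau^{-2}$.

*Proof.* Draw a uniform phase modulo $\ell\tau$. It selects every $\tau$-th time step as a *slot* and labels the slots cyclically by $1,\dots,\ell$. The input is zero outside the slots. At the slots, it is the sum of three parts.

*Feedback.* For each $k\ge1$, cancel $\omega(k)$ by (14), using the first $d$ slots at or after time $k$. At most $d\tau$ innovations contribute to one slot. Given the phase, their total contribution is centered Gaussian. Its root mean square is at most $\Lambda/\tau$ if $\Lambda=\tau^\kappa e^{H\tau}$ with $\kappa$ large enough.

By (14), the state response to one innovation is at each time a sum of negative powers of $F$, applied to the inputs still to come. The total response in (5) therefore has root mean square at most $\tau^\kappa\Lambda$.

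*Nominal input.* Apply $\Lambda v_i$ at the slots labeled $i$. This input has period $\ell\tau$. By (13), every $\ell\tau$-th root of unity $z\ne1$ has distance at least $c/\tau$ from the spectrum of $F$, so $\|(zI-F)^{-1}\|\le\tau^\kappa$. At $z=1$, either the resolvent exists or the Fourier coefficient of the input vanishes. The discrete Fourier series thus gives a periodic solution $\zeta^\circ$ of the noise-free system with $|\zeta^\circ(k)|\le\tau^\kappa\Lambda$.

*Initial deviation.* Draw $j$ uniformly from $\{0,\dots,\tau-1\}$, independently of the phase. Let $\zeta(0)-\zeta^\circ(0)$ evolve freely until time $j\tau$, and cancel it during the next $d$ slots. A given time is one of these slots with probability at most $d/\tau^2$. This is the exceptional event in the statement.

The third part has finite second moments and ends after a bounded time. Afterwards, $u$ and $\zeta$ have root mean square at most $\tau^\kappa e^{H\tau}$. The remaining modes of (4) are exponentially stable, which proves the cost bound. ∎

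The finitely many random choices in this proof, and a random choice among finitely many such controllers, can be generated from $y(0)$. This variable is atomless and independent of $\nu(1),\nu(2),\dots$. The resulting policies belong to the deterministic class considered in [1].

### E. Feasibility and Optimal Cost

**Theorem 1 (Optimal Cost under Input Constraints).** Let Assumption 1 hold, let $\mathcal U$ be bounded, and consider the constraints (2).

(a) The problem is feasible for all $\varepsilon_j>0$. As $\varepsilon\to0$,
$$\frac{2H_1(A)}{m\rho}-\kappa\log\frac1\varepsilon\le\log J^*\le\frac{2H_1(A)}{\min_j\varepsilon_j}+\kappa\log\frac1\varepsilon.$$

(b) If $\mathcal U$ is a box and each pair $(A,Be_i)$ is stabilizable, then
$$\log J^*=\frac{2H_1(A)}{\sum_j\varepsilon_j}+O\Big(\log\frac1\varepsilon\Big).$$

(c) Let $m\ge2$, let any $m$ of the normals $h_j$ be linearly independent, and let $A$ be regular. Then, for almost every $B$,
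$$\log J^*=\frac{2H_m(A)}{\rho}+O\Big(\log\frac1\varepsilon\Big).$$

*Proof.* For the lower bounds, fix a policy of finite cost that satisfies (2).

*Lower bound in (b).* Let $\tilde u_i(k)=u_i(k)$ if this component violates one of its bounds, and let $\tilde u_i(k)=0$ otherwise. Then $v=u-\tilde u$ is bounded. Let $K$ be $d$ plus the number of nonzero $\tilde u_i(k)$ with $0\le k<N$. Then $\mathbb EK\le d+\rho N$, and (9) gives (12) with $H=H_1(A)$ and $K'=0$. Apply Lemma 3 with $\varrho=\rho=\sum_j\varepsilon_j$.

*Lower bound in (a).* Call a time *exceptional* if the set of constraints violated at that time belongs to $\mathcal S$. The probabilities of these sets are feasible in (3), so each time is exceptional with probability at most $\rho$. At all other times, the input lies in one of finitely many bounded polytopes. Let $\tilde u=u$ at exceptional times and $\tilde u=0$ otherwise. The preceding argument applies with $\varrho=m\rho$.

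*Lower bound in (c).* Use the same splitting, with $N=\lceil\rho^{-2}\rceil$. Let $s_0<s_1<\cdots$ enumerate the union of the exceptional times in $[0,N)$, the times $0,\dots,q-1$, and the times $N,\dots,N+q-1$. Let $K$ be the number of these times below $N$. Then $\mathbb EK\le\rho N+q$, and
$$s_j=j,\qquad s_{K+j}=N+j\qquad(0\le j<q).$$

For $i<K$, let $\mathcal C_i$ be the matrix in Lemma 5 with $t_j=s_{i+j}-s_i$. By that lemma, $[F^{-1}G,\dots,F^{-q}G]$ has full row rank. The last $q$ blocks of $\mathcal C_i$ therefore account for the terminal term in (7), and
$$\Gamma(s_i+1)\preceq\kappa Z^2\mathcal C_i\mathcal C_i^\top.$$
On $\mathcal E$, (8) and (15) now give
$$2\sum_{j=0}^{q-1}a_{1+jm}(s_{i+j+1}-s_{i+j})\le\log(N^\kappa Z^2).$$
The sum over $i=0,\dots,K-1$ telescopes to $2H_m(A)N\le K\log(N^\kappa Z^2)$. Apply Lemma 3.

*Upper bound in (a).* Use Lemmas 4 and 6 with $\mathcal L=\mathbb R^m$, $\ell=1$, and $v_1=0$. The constructed input vanishes outside the slots, so (2) holds for every admissible $\tau\ge1/\min_j\varepsilon_j$. This proves feasibility. The cost bound follows because admissible periods have bounded gaps.

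*Upper bound in (b).* Let $\varepsilon_i^+$ and $\varepsilon_i^-$ be the allowed violation probabilities of the upper and lower bound on $u_i$. With probability $(\varepsilon_i^++\varepsilon_i^-)/\rho$, select $\mathcal L=\operatorname{span}(e_i)$. By Lemma 4, this subspace cancels at rate $H_1(A)$. In Lemma 6, take
$$(v_1,\dots,v_\ell)=\pm\big(e_i,\dots,e_i,(1-\ell)e_i\big).$$
For a sufficiently large fixed prime $\ell$, the sign can be randomized so that the expected fraction of positive entries is $\varepsilon_i^+/(\varepsilon_i^++\varepsilon_i^-)$. The term $\gamma$ changes the sign of the input with probability at most $\tau^{-2}$. Hence, for all $j$ and $k$,
$$\Pr(h_j^\top u(k)>1)\le\frac{\varepsilon_j}{\rho\tau}+\frac\kappa{\tau^2}.\tag{17}$$
Since $\varepsilon_j/\rho$ is a positive constant, the right side is at most $\varepsilon_j$ once $\tau-1/\rho$ exceeds a suitable constant. Choosing such an admissible $\tau=1/\rho+O(1)$ proves the bound.

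*Upper bound in (c).* For $S\in\mathcal S$, take $v\ne0$ with $h_j^\top v\le0$ for all $j\notin S$. At most $m-1$ normals are orthogonal to $v$, and they are linearly independent. A small perturbation of $v$ thus gives $v_S$ with $h_j^\top v_S<0$ for all $j\notin S$.

Select $S$ with probability $\pi_S/\rho$, where $\pi$ is optimal in (3). Apply Lemmas 5 and 6 with $\mathcal L=\mathbb R^m$, $\ell=1$, and $v_1=v_S$. The vector $\Lambda(v_S+\gamma)$ violates a constraint $j\notin S$ only if $|\gamma|\ge c$. So (17) holds again, and the same choice of $\tau$ completes the proof. ∎

## IV. State Constraints and Unstable Zeros

We now replace (2) by symmetric bounds on outputs $g_j^\top x$, $j=1,\dots,n_g$. Let $r_j\ge1$ be the smallest integer with $g_j^\top A^{r_j-1}B\ne0$.

**Assumption 2 (Relative Degrees).** The integers $r_j$ exist, and the decoupling matrix $D$ with rows $g_j^\top A^{r_j-1}B$ has full row rank.

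For one output, this only requires that the input affects it. Let $E$ have the rows $g_j^\top A^{r_j}$, and define the predicted outputs
$$\eta(k)=E\hat x(k)+Du(k).$$
The difference $g_j^\top x(k+r_j)-\eta_j(k)$ is centered Gaussian and independent of $\mathcal F_k$, with variance
$$\sigma_j^2=g_j^\top\Big(A^{r_j}\Sigma(A^{r_j})^\top+\sum_{i=0}^{r_j-1}A^i\Sigma^{w_x}(A^i)^\top\Big)g_j>0.$$
Put $\varepsilon_j^0=\Phi(-1/\sigma_j)$. For both signs, and at all times that the input can influence, we require
$$\Pr(\pm g_j^\top x(k)\le1)\ge1-\varepsilon_j^0-\delta_j,\qquad k\ge r_j.\tag{18}$$

To treat $\eta$ as the input, let $D^\dagger$ be a right inverse of $D$, and let the columns of $D_\perp$ form a basis of $\ker D$. Choose $K_0$ to stabilize the controllable part of $(A-BD^\dagger E,\,BD_\perp)$. Every input can be written as
$$u=D^\dagger(\eta-E\hat x)+D_\perp(K_0\hat x+u').$$
With $A_z=A-BD^\dagger E+BD_\perp K_0$ and $B_z=BD^\dagger$, equation (4) becomes
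$$\hat x(k+1)=A_z\hat x(k)+B_z\eta(k)+BD_\perp u'(k)+L\nu(k+1).\tag{19}$$
The unstable eigenvalues of $A_z$ are the unstable invariant zeros from $u$ to the constrained outputs.

The subspace reachable through $u'$ is $A_z$-invariant and stable. Projecting (19) onto the modes with $|\lambda|\ge1$ or $|\lambda|>1$ therefore removes $u'$ and gives a system of the form (5) with input $\eta$. Since $(A,B)$ is stabilizable, so is $(A_z,B_z)$.

**Assumption 3 (Excitation of the Zeros).** Every left eigenvector $f^*$ of $A_z$ with an unstable eigenvalue satisfies $f^*L\neq0$.

This holds, for example, whenever $C$ has full column rank.

**Theorem 2 (Optimal Cost under State Constraints).** Let Assumptions 1 and 2 hold, and consider the constraints (18). The problem is infeasible if some $\delta_j<0$, and feasible if all $\delta_j>0$.

Suppose in addition that Assumption 3 holds and that each pair $(A_z,B_ze_j)$ is stabilizable. The latter is automatic for $n_g=1$. If $\delta_j=\alpha_j\varepsilon$ and $\varepsilon\to0$, then
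$$\log J^*=\frac{2H_1(A_z)}{\rho_z}+O\Big(\log\frac1\varepsilon\Big),\qquad\rho_z=\sum_{j=1}^{n_g}\frac{2\delta_j}{1-2\varepsilon_j^0}.$$

*Proof.* The function
$$\psi_j(\eta)=\Phi\Big(\frac{\eta-1}{\sigma_j}\Big)+\Phi\Big(\frac{-\eta-1}{\sigma_j}\Big)-2\varepsilon_j^0$$
is even and increases strictly in $|\eta|$ from $0$ to $1-2\varepsilon_j^0$. Adding the two constraints in (18) gives $\mathbb E\psi_j(\eta_j(k))\le2\delta_j$. This is impossible if $\delta_j<0$.

If all $\delta_j>0$, set $u'=0$ and apply Lemmas 4 and 6 to $(A_z,B_z)$ with zero nominal input. Since $|u|\le\kappa(|\hat x|+|\eta|)$, the cost bound of Lemma 6 carries over. Outside the slots we have $\eta=0$, so each violation probability is at most $\varepsilon_j^0+1/\tau$. A large period proves feasibility.

For the lower bound, Assumption 3 makes Section III-B applicable to (19). The estimate (11) remains valid because $|\eta|\le\kappa(|\hat x|+|u|)$. Let $N=\lceil\rho_z^{-2}\rceil$ and $\tilde\eta_j=\eta_j\mathbf 1_{\{|\eta_j|>1\}}$. Counting over $0\le k<N$, put
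$$K=d+\#\{(k,j):|\eta_j(k)|>N\},\qquad K'=\#\{(k,j):1<|\eta_j(k)|\le N\}.$$
Then (9) implies (12) with $H=H_1(A_z)$. Since $\psi_j(N)=1-2\varepsilon_j^0+O(1/N)$, Markov's inequality gives
$$\mathbb EK\le d+N\sum_j\frac{2\delta_j}{\psi_j(N)}\le\rho_zN+\kappa,\qquad\mathbb EK'\le N\sum_j\frac{2\delta_j}{\psi_j(1)}\le\kappa\rho_zN.$$
Lemma 3 proves the lower bound.

For the upper bound, select $\mathcal L=\operatorname{span}(e_j)$ with probability $2\delta_j/((1-2\varepsilon_j^0)\rho_z)$. Apply Lemmas 4 and 6 with $u'=0$ and zero nominal input. When $\eta_j$ is centered Gaussian, each of its two bounds is violated with probability at most $1/2$. When $\eta_j=0$, this probability is $\varepsilon_j^0$. Each violation probability is therefore at most
$$\varepsilon_j^0+\frac{\delta_j}{\rho_z\tau}+\frac\kappa{\tau^2}.$$
As after (17), some admissible $\tau=1/\rho_z+O(1)$ satisfies (18), which concludes the proof. ∎

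## V. Relation to Tube-Based SMPC

In SMPC with a linear tube, such as the scheme of [1], the input is the sum of a nominal input and a centered Gaussian feedback term $u^e$. This term drives the estimated error $\hat e$ through (4) and keeps it bounded in mean square. The nominal variables are subject to constraints tightened by Gaussian quantiles. An affine policy has the same form, with the means as nominal variables.

**Proposition 1 (Infeasibility of Gaussian Tightening).** Consider either the setting of Theorem 1 with $H_1(A)>0$, or that of Section IV with Assumptions 1–3 and $H_1(A_z)>0$. For all sufficiently small $\varepsilon$, no affine policy of finite cost satisfies the constraints. For every stabilizing linear tube, the tightened constraints are empty at some time.

*Proof.* Consider input constraints, and let $\zeta^e$ be the unstable part of $\hat e$. Its second moments grow at most linearly, so $F^{-k}\zeta^e(k)\to0$ in mean square. Hence
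$$\sum_{k\ge0}F^{-k-1}Gu^e(k)=-\zeta^e(0)-\sum_{k\ge0}F^{-k-1}\omega(k+1).$$
The two terms on the right are independent, and the second has a fixed nonzero covariance. Thus $\sup_k\mathbb E|u^e(k)|^2\ge c$.

The tightened constraints on the nominal input $v$ read
$$h_j^\top v+\Phi^{-1}(1-\varepsilon_j)\sqrt{\operatorname{Var}(h_j^\top u^e(k))}\le1.$$
Since $\mathcal U$ is bounded, the $h_j$ span $\mathbb R^m$ and have a vanishing combination with positive coefficients. Summing with these coefficients shows that feasibility at all times forces $\sup_k\mathbb E|u^e(k)|^2\to0$ as $\varepsilon\to0$. This is a contradiction.

For state constraints, apply the same argument to (19) with $\eta^e=E\hat e+Du^e$. The two tightened bounds require
$$\Phi^{-1}(1-\varepsilon_j^0-\delta_j)\sqrt{\sigma_j^2+\operatorname{Var}\eta_j^e(k)}\le1,$$
which forces $\sup_k\operatorname{Var}\eta_j^e(k)\to0$. ∎

## VI. Examples

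*Shape of the input set.* Let $A=\operatorname{diag}(16,4,2)$, $m=2$, and $\varepsilon_j=\varepsilon$ for all $j$. Generalized Vandermonde determinants with distinct positive nodes do not vanish, so $A$ is regular. We have $H_1(A)=7\log2$ and $H_2(A)=5\log2$. For almost every $B$, Theorem 1 gives the following costs.

| Input set | $\rho$ | $J^*$ up to polynomial factors |
|---|---|---|
| Triangle | $3\varepsilon$ | $2^{10/(3\varepsilon)}$ |
| Square | $4\varepsilon$ | $2^{7/(2\varepsilon)}$ |
| Regular pentagon | $5\varepsilon/2$ | $2^{4/\varepsilon}$ |

For the pentagon, the minimal members of $\mathcal S$ are the five pairs of adjacent sides.

*An exceptional input matrix.* For the same $A$, let $B$ have the rows $(1,0)$, $(0,1)$, and $(0,1)$. Applying Lemma 4 to the two decoupled subsystems gives the cancellation rate $\max(4,3)\log2$. For the triangle, the construction in Theorem 1(c) then gives $J^*\le\varepsilon^{-\kappa}2^{8/(3\varepsilon)}$. The restriction to almost every $B$ therefore cannot be removed.

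*Integrator chain.* Take the matrices $A$ and $B$ of the sampled four-dimensional integrator chain in [1], and bound its second state from both sides. The transfer function to this state is
$$\frac{T_s^3(z^2+4z+1)}{6(z-1)^3}.$$
For every sampling time $T_s$, the only unstable zero is the sampling zero $-2-\sqrt3$ (compare [18]). For any noise and sensor model satisfying Assumptions 1 and 3, Theorem 2 gives
$$J^*=(2+\sqrt3)^{(1-2\varepsilon^0)/\delta}$$
up to factors polynomial in $1/\delta$.

## VII. Conclusion

We identified the attainable probability levels of the constrained LQG problem for bounded input polytopes, and for symmetric state bounds with a full-rank decoupling matrix. Under the conditions of Theorems 1(b), 1(c), and 2, we determined the optimal cost near these levels up to polynomial factors. The exponent depends on the unstable poles or zeros and on the constraints. Periodic controllers attain it, and no nonlinear or event-triggered policy improves it.

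The cost estimates are asymptotic, and for weak noise they may become informative only at very small $\varepsilon$. The exact exponent for the remaining multi-input cases, and for simultaneous state and input constraints, is left open.
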